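\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf The Exact Overshoot of the Parameterized Barzilai-Borwein Method and a Stability Threshold at $m=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameterized Barzilai-Borwein (PBB) method moves from the short BB step size to the long one as a parameter $m$ goes from $0$ to $1$. We determine when its $R$-linear convergence on strictly convex quadratics is uniform in the problem, assuming an exact first line search. For constant $m<1/2$, the supremum of $\|\x_k-\x_*\|^2/\|\x_1-\x_*\|^2$ over all problems, starting points and iterations is exactly
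\[
\max\Big\{1,\ \frac{1}{4(1-m)(1-2m)}\Big\}.
\]
This bound also holds for arbitrary varying parameters $m_k\le m$, and it yields an $R$-linear estimate whose prefactor depends on $m$ alone. No such estimate exists for constant $m\ge1/2$. At $m=1/2$, the geometric mean step size, the worst ratio over problems with condition number at most $\kappa$ has order $\log\kappa/\log\log\kappa$. For $m>1/2$ it is at least a positive power of $\kappa$.
\end{abstract}

\section{Introduction}
We study the quadratic problem
\begin{equation}\label{prob}
\min_{\x\in\mathbb{R}^n} f(\x)=\tfrac12(\x-\x_*)^{\T}A(\x-\x_*),
\end{equation}
with $A$ symmetric positive definite, and gradient iterations
\begin{equation}\label{iter}
\x_{k+1}=\x_k-t_k\g_k,\qquad \g_k=\nabla f(\x_k),\qquad t_k=\alpha_k^{-1}.
\end{equation}
Put $\sss_k=\x_{k+1}-\x_k$ and $\yy_k=\g_{k+1}-\g_k$. Barzilai and Borwein (BB) \cite{BB} obtained a long step size (BB1) and a short one (BB2) by fitting the secant equation in two ways. Xu \cite{Xu} joined the two fits by letting $\alpha_{k+1}$ minimize $\|\alpha^{m}\sss_k-\alpha^{m-1}\yy_k\|$ over $\alpha>0$, where $m=m_{k+1}\in[0,1]$. Equivalently, $\alpha_{k+1}$ is the positive root of
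\begin{equation}\label{pbb}
m\,\sss_k^{\T}\sss_k\,\alpha^2-(2m-1)\,\sss_k^{\T}\yy_k\,\alpha+(m-1)\,\yy_k^{\T}\yy_k=0 .
\end{equation}
This is the parameterized BB (PBB) method. It is BB2 for $m=0$ and BB1 for $m=1$. For $m=1/2$ it uses the geometric mean step size $\|\sss_k\|/\|\yy_k\|$ of Dai, Al-Baali and Yang \cite{DAY}.

Raydan \cite{Ray} proved that the BB method converges on \eqref{prob}, and Dai and Liao \cite{DL} showed that the convergence is $R$-linear. The latter property holds for all step sizes between BB2 and BB1 \cite{DHL}, and in particular for the PBB method \cite{Xu}. Azmi and Kunisch \cite{AK} treated the two BB rules for uniformly positive operators on Hilbert spaces. The rate of the BB method is now well understood. Li and Sun \cite{LS} obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number. Yang and Yuan \cite{YY1} proved that the worst asymptotic factor of either BB rule is $(\kappa-1)/(\kappa+1)$. Li, Jiang and Hong \cite{LJH} found open sets of problems on which BB1 is not superlinear.

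Much less is known about the constant in front of the rate. In the estimates just cited it depends on $A$, and the Lyapunov function of \cite{YY2} involves only the two extreme components of the gradient. This constant limits how far a nonmonotone method can move away from the solution before it converges. Xu remarks that small values of $m_k$ have a regularizing effect \cite[Remark 5]{Xu}, but his convergence theorem makes no distinction between the members of the family. We show that the constant separates them sharply.

With an exact first line search, our results are as follows.
\begin{itemize}
\item For constant $m<1/2$, the worst ratio $\|\x_k-\x_*\|^2/\|\x_1-\x_*\|^2$ is exactly
\begin{equation}\label{Cm}
C_m=\max\Big\{1,\ \frac{1}{4(1-m)(1-2m)}\Big\}.
\end{equation}
Thus the initial error is never exceeded, on any problem, if and only if $m\le(3-\sqrt3)/4\approx0.317$.
\item For $m=1/2$, the worst ratio has order $\log\kappa/\log\log\kappa$, although no step is longer than $\|\x_1-\x_*\|$. For constant $m>1/2$, both the error and the step length can grow like a power of $\kappa$.
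\item If $m_k\le m<1/2$ for all $k$, then $\|\x_k-\x_*\|^2\le41C_m^2\exp(-ck/\kappa)\|\x_1-\x_*\|^2$ with an absolute constant $c>0$. Under the same condition, the method converges in norm on every convex quadratic on a Hilbert space that has a bounded Hessian and a minimizer.
\end{itemize}

Our Lyapunov function is a maximum of quadratic forms. One of them adds a multiple of the squared step length to the squared error. This idea appears in the work of Malitsky and Mishchenko \cite{MM}, whose step size is a fraction of $\|\sss_k\|/\|\yy_k\|$ and has restricted growth. No growth restriction is available here, and a family of forms indexed by a spectral scale takes its place.

Section \ref{sec:set} fixes the setting. Section \ref{sec:up} proves the upper bounds, and Section \ref{sec:low} constructs the examples that match them. Section \ref{sec:conv} derives the convergence estimate, and Section \ref{sec:mk} discusses the choice of $m_k$. Norms are Euclidean, logarithms are natural, and $z_+=\max\{z,0\}$.

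\section{Overshoot of the PBB method}\label{sec:set}
We may assume that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $\ell$ and $L$ be its smallest and largest eigenvalues, so that $\kappa(A)=L/\ell$. Write $\e_k=\x_k-\x_*$ and, for a function $h$ of $\lambda$,
\[
\av{h}_k=\sum_i h(\lambda_i)\big(\e_k^{(i)}\big)^2 .
\]
Then $\av{h}_{k+1}=\av{(1-t_k\lambda)^2h}_k$. The exact line search at $\x_k$ has step size $t_k^{SD}=\av{\lambda^2}_k/\av{\lambda^3}_k$.

An \emph{$m$-run} is a sequence \eqref{iter} with $t_1=t_1^{SD}$, as in the quadratic experiments of \cite{Xu}, whose later step sizes are given by \eqref{pbb} with parameters $m_k\in[0,m]$. These parameters may depend on the iterates in any way. The run is \emph{constant} if $m_k=m$ for all $k\ge2$. If $\g_k=\mathbf 0$, all later errors are zero and there is nothing more to prove, so we assume $\g_k\ne\mathbf 0$.

The \emph{overshoot} $\Gamma(m,\kappa)$ is the supremum of $\|\e_k\|^2/\|\e_1\|^2$ over all $k\ge1$ and all constant $m$-runs, in all dimensions, with $\kappa(A)\le\kappa$. We put $\Gamma(m)=\sup_\kappa\Gamma(m,\kappa)$.

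Since $\sss_k=-t_k\g_k$ and $\yy_k=A\sss_k$, equation \eqref{pbb} with $m_{k+1}<1$ becomes
\begin{equation}\label{mom}
\av{\lambda^2(\gamma_{k+1}+t_{k+1}\lambda)(1-t_{k+1}\lambda)}_k=0,\qquad \gamma_{k+1}=\frac{m_{k+1}}{1-m_{k+1}} .
\end{equation}
For a fixed index $k$ we use the abbreviations
\begin{equation}\label{uv}
u=\frac{t_k}{t_k^{SD}},\qquad v=\frac{t_{k+1}}{t_k^{SD}},\qquad \rho=\frac{t_k}{t_{k+1}}=\frac uv,\qquad \nu=t_{k+1}^2\frac{\av{\lambda^4}_k}{\av{\lambda^2}_k}.
\end{equation}

\begin{proposition}\label{prop}
In an $m$-run with $m<1$, all step sizes lie in $[1/L,1/\ell]$, and
\begin{equation}\label{adm}
v\le1,\qquad \nu\le v+\frac{m}{1-m}(1-v).
\end{equation}
In particular, $\nu\le1$ if $m\le1/2$.
\end{proposition}
\begin{proof}
Equation \eqref{mom} says that $\nu=v+\gamma_{k+1}(1-v)$. The Cauchy-Schwarz inequality gives $v^2\le\nu$, that is, $(v-1)(v+\gamma_{k+1})\le0$. Hence $v\le1$, and \eqref{adm} follows. Also $\nu\ge v$, so $1/L\le\av{\lambda^3}_k/\av{\lambda^4}_k\le t_{k+1}\le t_k^{SD}\le1/\ell$. Finally, $t_1=t_1^{SD}\in[1/L,1/\ell]$.
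\end{proof}

\section{Stability analysis}\label{sec:up}
Fix $K\ge\sqrt3/2$ and set
\[
\epsilon=\frac{1}{4(K+1)},\qquad K_*=K+\epsilon .
\]
Then $\epsilon<1/4$. The number $K_*$ increases with $K$ and equals $1$ at $K=\sqrt3/2$. For $a,x\ge0$ define
\begin{align*}
P(a)&=(1-a)^2+Ka^2+\epsilon(2a-1)_+,\\
\psi(x)&=(1-x)^2+K_*x^2(3-2x),\qquad \phi(x)=\psi(x)_+ .
\end{align*}
Since $2a-1\le a^2$, we have
\begin{equation}\label{Pb}
(1-a)^2+Ka^2\le P(a)\le(1-a)^2+K_*a^2 .
\end{equation}
The identities
\[
\psi(x)=K_*-(1-x)^2\big(K_*(1+2x)-1\big)=1-2x(1-x)^2+(K_*-1)x^2(3-2x)
\]
show that
\begin{equation}\label{phib}
\phi(0)=1,\qquad \phi(x)\le\phi(1)=K_*,\qquad \phi(x)\le1+3Kx^2,\qquad \phi(x)=0\ \text{ for } x\ge\tfrac85 .
\end{equation}
We follow the quantities
\[
S_k=\|\sss_k\|^2,\qquad R_k=\av{P(t_k\lambda)}_k,\qquad Q_k(T)=\av{\phi(T\lambda)}_k\quad(T\ge0).
\]
By \eqref{Pb} and \eqref{phib},
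\begin{equation}\label{RQ}
\|\e_{k+1}\|^2+KS_k\le R_k\le\|\e_{k+1}\|^2+K_*S_k,\qquad Q_k(0)=\|\e_k\|^2,\qquad Q_k(T)\le K_*\|\e_k\|^2 .
\end{equation}

The first lemma holds for an arbitrary positive step size.

\begin{lemma}\label{lemQ}
If $t_k\le\frac54T$, then $Q_{k+1}(T)\le Q_k(T)$. If $t_k>\frac54T$, then $Q_{k+1}(T)\le\max\{R_k,Q_k(t_k)\}$.
\end{lemma}
\begin{proof}
Put $a=t_k\lambda$ and $x=T\lambda$, so that $Q_{k+1}(T)=\av{(1-a)^2\phi(x)}_k$.

If $t_k\le\frac54T$, then $a\le2$ wherever $\phi(x)\ne0$. This gives the first claim.

If $t_k\ge\sqrt3\,T$, we show that $(1-a)^2\phi(x)\le P(a)$. For $a\le2$, use $\phi(x)\le1+Ka^2$ and $(1-a)^2\le1$. For $a>2$, use $\phi(x)\le1+K$ and $(1-a)^2\le a^2$.

If $\frac54T<t_k<\sqrt3\,T$, we show that $(1-a)^2\phi(x)\le\frac12P(a)+\frac12\phi(a)$. For $a\le1$ we have $3x^2\le2a^2$, so
\[
(1-a)^2\phi(x)\le(1-a)^2+2Ka^2(1-a)^2\le(1-a)^2+Ka^2(2-a)\le\tfrac12P(a)+\tfrac12\phi(a).
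\]
For $a>1$ the left side vanishes unless $a<\frac85\sqrt3<3$. In that range $(1-a)^2\le\frac49a^2$ and $\phi(x)\le\frac12+K$, so the left side is at most $\frac12P(a)$.
\end{proof}

The next two lemmas bound $R_{k+1}$. Which one applies depends on the length of step $k$ relative to the exact step.

\begin{lemma}\label{lemA}
In a $\frac12$-run, suppose that $2u-1\le v$. Then $R_{k+1}\le Q_k(T)$ for some $T\ge t_{k+1}$.
\end{lemma}
\begin{proof}
Rescale $A$ and $\e_k$ so that $\av{\lambda^2}_k=\av{\lambda^3}_k=1$. Then $t_k=u\le1$, $t_{k+1}=v\le1$ and $v^2\av{\lambda^4}_k=\nu\le1$. Put $E=\av{1}_k$, $F=\av{\lambda}_k$ and $z=u+v$. The Cauchy-Schwarz inequality gives $F\ge1$. Expanding the squares, we obtain
\begin{align*}
S_{k+1}&=v^2\av{\lambda^2(1-u\lambda)^2}_k\le\Sigma:=v^2(1-2u)+u^2,\\
\|\e_{k+2}\|^2&=\av{(1-z\lambda+uv\lambda^2)^2}_k\le E-2zF+z^2+2uv(1-z)+u^2 .
\end{align*}
By \eqref{RQ}, $R_{k+1}\le\|\e_{k+2}\|^2+K_*\Sigma$. Take $T=\min\{z,1\}\ge v$. Since $\phi\ge\psi$,
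\[
Q_k(T)\ge E-2TF+T^2+K_*T^2(3-2T).
\]

\emph{Case $z\le1$.} We need $2uv(1-z)+u^2\le K_*\big(z^2(3-2z)-\Sigma\big)$. The left side is nonnegative and $K_*\ge1$, so it suffices to treat $K_*=1$. The right side minus the left side is then
\[
2uv-u^2+2uv^2+2(1-z)(z^2-uv)\ \ge\ 2uv-u^2+2u^2(1-z)=u\big[2v(1-u)+u(1-2u)\big].
\]
The bracket is nonnegative if $u\le\frac12$. Otherwise $2u-1\le v\le1-u$ forces $u\le\frac23$, and the bracket is at least $(2u-1)(2-3u)\ge0$.

\emph{Case $z>1$.} Put $d=z-1$. Then $0<d\le uv\le u$, because $(1-u)(1-v)\ge0$. Using $F\ge1$, we get
\[
R_{k+1}-Q_k(1)\le d^2-2uvd+u^2-K_*(1-\Sigma)\le u^2-d^2-K_*(1-\Sigma).
\]
As $u^2-d^2\ge0$ and $K_*\ge1$, it suffices to show that $1-\Sigma-u^2+d^2\ge0$. For $u\le\frac12$ this follows from $\Sigma\le(1-u)^2$. For $\frac12<u\le\frac23$ it follows from $\Sigma\le u^2$. For $u>\frac23$ we have $v\ge2u-1$ and $d\ge3u-2>0$, so
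\[
1-\Sigma-u^2+d^2\ge1-2u^2+(2u-1)^3+(3u-2)^2=\big(u-\tfrac34\big)^2(8u+7)+\tfrac1{16}>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lemB}
In an $m$-run with $m\le\frac12$, suppose that $2u-1>v$. Then $t_k>t_{k+1}$ and $R_{k+1}\le R_k+S_k$. Moreover, $R_{k+1}\le R_k$ if $m\le K/(2K+1)$ or if $4\rho^3\le K$.
\end{lemma}
\begin{proof}
Since $2u>1+v\ge2v$, we have $\rho>1$ and $u>\frac12$. Put $a=t_k\lambda$ and $b=t_{k+1}\lambda$, so that $a=\rho b$, and let
\[
Z=\av{a^2\big(K+b-(K+1)b^2\big)}_k=\big(K+v-(K+1)\nu\big)S_k .
\]
By \eqref{adm}, $Z\ge-S_k$. If $m\le K/(2K+1)$, then $m/(1-m)\le K/(K+1)$, and \eqref{adm} gives $Z\ge0$.

We have $R_{k+1}-R_k=\av{D}_k-Z$, where
\[
D=(1-a)^2P(b)-P(a)+a^2\big(K+b-(K+1)b^2\big).
\]
It therefore suffices to prove that $\av{D}_k\le0$ always, and that $\av{D}_k\le-S_k$ when $4\rho^3\le K$. Since $\epsilon(2b-1)_+\le b$, we have $P(b)\le1-b+(K+1)b^2$. Hence
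\begin{equation}\label{D}
D\le(1-2a)\big((K+1)b^2-b\big)-\epsilon(2a-1)_+ .
\end{equation}

Suppose first that $2\rho\ge K+1$. If $a\le\frac12$, then $(K+1)b\le2a\le1$, so $D\le0$. If $a>\frac12$, the right side of \eqref{D} equals $-(2a-1)(K+1)(b-2\epsilon)^2$, so again $D\le0$.

Suppose next that $2\rho<K+1$, which is the case whenever $4\rho^3\le K$. By \eqref{D},
\[
D\le(K+1-2\rho)\,b^2(1-2a)-b(1-2a)^2 .
\]
Now $\av{b^2(1-2a)}_k=-\rho^{-2}(2u-1)S_k$ and $2u-1>v=u/\rho>1/(2\rho)$. Therefore
\[
\av{D}_k\le-\frac{K+1-2\rho}{2\rho^3}\,S_k\le0 .
\]
If $4\rho^3\le K$, the fraction is at least $1$.
\end{proof}

\begin{theorem}\label{thmU}
\textup{(i)} If $0\le m<\frac12$, every $m$-run satisfies $\|\e_k\|^2\le C_m\|\e_1\|^2$ for all $k$.

\textup{(ii)} Every $\frac12$-run satisfies $\|\sss_k\|\le\|\e_1\|$ and $\|\e_k\|^2\le n\|\e_1\|^2$ for all $k$. Moreover, there are absolute constants $C$ and $\kappa_0$ such that, if $\kappa\ge\max\{\kappa_0,\kappa(A)\}$, then
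\[
\|\e_k\|^2\le C\,\frac{\log\kappa}{\log\log\kappa}\,\|\e_1\|^2 .
\]
\end{theorem}
\begin{proof}
For a nondecreasing weight $\omega\ge1$, put
\begin{equation}\label{V}
V_k=\max\Big\{\omega(t_k)R_k,\ \sup_{T\ge0}\omega(T)Q_k(T)\Big\}.
\end{equation}
Regard $t_k$ as the scale of $R_k$, and $T$ as the scale of $Q_k(T)$. Lemmas \ref{lemQ}--\ref{lemB} bound each of $R_{k+1}$ and $Q_{k+1}(T)$ by a quantity at index $k$ whose scale is at least as large. The only exception arises in Lemma \ref{lemB}, when $m>K/(2K+1)$ and $4\rho^3>K$. In that case we still have $R_{k+1}\le(1+1/K)R_k$ by \eqref{RQ}.

At the first step, $t_1\le t_1^{SD}$ gives $\av{a^2(1-a)}_1\ge0$ for $a=t_1\lambda$. Hence \eqref{Pb} yields
\begin{equation}\label{R1}
R_1\le\av{\psi(t_1\lambda)}_1\le Q_1(t_1)\le K_*\|\e_1\|^2 .
\end{equation}

(i) Take $\omega=1$ and $K=\max\{\sqrt3/2,\ m/(1-2m)\}$. Then $m\le K/(2K+1)$ and $K_*=C_m$. The exception never occurs, so $V_k$ is nonincreasing. Thus $\|\e_k\|^2=Q_k(0)\le V_1\le C_m\|\e_1\|^2$.

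(ii) Take any $K>4$ and
\[
\omega(T)=(1+1/K)^{3\log\max\{1,LT\}/\log(K/4)} .
\]
If $4\rho^3>K$, then $\omega(t_k)\ge(1+1/K)\,\omega(t_{k+1})$, because $t_{k+1}\ge1/L$. This absorbs the exception, so $V_k$ is again nonincreasing. Since $Q_1(T)=0$ for $T\ge2/\ell$, we conclude from \eqref{R1} that, for all $k$ and $T$,
\begin{equation}\label{crit}
\max\{R_k,Q_k(T)\}\le\omega(2/\ell)K_*\|\e_1\|^2\le K_*\exp\Big(\frac{3\log(2\kappa(A))}{K\log(K/4)}\Big)\|\e_1\|^2 .
\end{equation}
For $K=\log\kappa/\log\log\kappa$ with $\kappa$ large, the exponential is bounded by an absolute constant. Taking $T=0$ gives the last claim.

Finally, $KS_k\le R_k$ and $K_*(\e_k^{(i)})^2\le Q_k(1/\lambda_i)$. Divide \eqref{crit} by $K$ and let $K\to\infty$. This gives $\|\sss_k\|\le\|\e_1\|$, and $|\e_k^{(i)}|\le\|\e_1\|$ for every $i$.
\end{proof}

\begin{remark}\label{remshort}
Part (i) uses only \eqref{adm} and $t_1\le t_1^{SD}$. These inequalities survive when a step size is decreased, because $v+\frac{m}{1-m}(1-v)-\nu$ is concave in $t_{k+1}$ and nonnegative at $t_{k+1}=0$. So (i) remains true under backtracking or an upper safeguard on the step size.
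\end{remark}

\section{Worst-case examples}\label{sec:low}
The examples pass the error up a widely spread spectrum. Step $k$ moves mainly along the $k$th eigenvector, and its squared length is about $\gamma=m/(1-m)$ times that of the preceding step. The error that it leaves on this eigenvector is almost untouched by the later step sizes, which are much smaller. The squared error thus builds up as a geometric series with ratio $\gamma$, and this series converges exactly when $m<1/2$.

We use the Poincar\'e-Miranda theorem \cite{Kul}: a continuous map from a box in $\mathbb{R}^n$ to $\mathbb{R}^n$ has a zero if, for each $i$, its $i$th component is nonnegative on one of the two faces orthogonal to the $i$th axis and nonpositive on the other.

\begin{lemma}\label{lemC}
Let $m,\beta\in(0,1)$, $\gamma=m/(1-m)$ and $B=(\gamma+\beta)(1-\beta)$. There are constants $C$ and $r_0$, depending only on $m$ and $\beta$, with the following property. For all $r\ge r_0$ and $n\ge2$, some constant $m$-run for $A=\operatorname{diag}(1,r^2,\dots,r^{2n-2})$ satisfies
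\[
\frac{\|\e_{n+1}\|^2}{\|\e_1\|^2}\ge\Big(1-\frac Cr\Big)B\sum_{i=0}^{n-2}\Big(\gamma-\frac Cr\Big)^i,\qquad
\frac{\|\sss_n\|^2}{\|\e_1\|^2}\ge\Big(1-\frac Cr\Big)B\Big(\gamma-\frac Cr\Big)^{n-2}.
\]
\end{lemma}
\begin{proof}
We prescribe the step sizes and solve for the starting point. Throughout, $r$ is large, and the constants in $O(\cdot)$ depend only on $m$ and $\beta$. Let $\lambda_j=r^{2j-2}$ and
\[
t_1\in[1-1/r,\,1],\qquad t_2=\beta,\qquad t_k=r^{3-2k}\quad(3\le k\le n).
\]
Then $t_k\lambda_j\ge r$ whenever $j\ge\max\{k,2\}$, and $t_k\lambda_j=r^{2(j-k)+1}$ for $k\ge3$.

Put $\bar z_1=B$ and $\bar z_k=\gamma$ for $k\ge2$. The unknowns are $t_1$ and $z_k\in[\bar z_k/2,\,2\bar z_k]$ for $1\le k\le n-1$. Define $\sigma_1=1$ and $\sigma_{k+1}=\sqrt{z_k}\,\sigma_k$. Choose $\e_1^{(j)}>0$ so that the prescribed step sizes give $|\sss_j^{(j)}|=\sigma_j$, that is,
\[
\e_1^{(j)}=\sigma_j\Big/\Big(t_j\lambda_j\prod_{k<j}(t_k\lambda_j-1)\Big).
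\]
This vector depends continuously on the unknowns.

Write $p_{k,j}=|\sss_k^{(j)}|$. Then
\[
p_{k+1,j}=\frac{t_{k+1}}{t_k}\,|1-t_k\lambda_j|\,p_{k,j}.
\]
For $j>k$ this gives
\begin{equation}\label{grow}
p_{k+1,j}=t_{k+1}\lambda_j\Big(1-\frac1{t_k\lambda_j}\Big)p_{k,j}\ge\frac r2\,p_{k,j}.
\end{equation}
For $j\le k$ the multiplier is at most $2/r$. Indeed, it equals $\beta(1-t_1)/t_1$ if $j=k=1$. It is at most $t_{k+1}\lambda_k=1/r$ if $j=k\ge2$, and at most $t_{k+1}/t_k\le r^{-2}$ if $j<k$. Hence $p_{k,j}\le(2/r)^{|j-k|}\sigma_j$. The ratios $\sigma_{j+1}/\sigma_j$ are bounded above and below, so
\begin{equation}\label{conc}
\sum_{j\ne k}p_{k,j}^2=O(r^{-2})\,\sigma_k^2\qquad(1\le k\le n).
\end{equation}

By \eqref{mom}, $t_{k+1}$ is the PBB step size if and only if
\[
F_k:=\sigma_k^{-2}\sum_jp_{k,j}^2(\gamma+t_{k+1}\lambda_j)(1-t_{k+1}\lambda_j)=0 .
\]
The term $j=k$ contributes $\bar z_k+O(1/r)$ to $F_k$. The terms $j<k$ contribute $O(r^{-2})$ by \eqref{conc}. By \eqref{grow}, each summand with $j>k$ equals $-p_{k+1,j}^2(1+O(1/r))$. Applying \eqref{conc} at index $k+1$, we obtain
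\begin{equation}\label{Fk}
F_k=\bar z_k-z_k+O(1/r)\qquad(1\le k\le n-1).
\end{equation}

The first step is exact if and only if
\[
F_0:=1-t_1-\sum_{j\ge2}p_{1,j}^2(t_1\lambda_j-1)=0 .
\]
The sum is nonnegative. It is $O(r^{-2})$, because \eqref{grow} gives $p_{1,j}\le2p_{2,j}/(\beta\lambda_j)$. So $F_0>0$ on the face $t_1=1-1/r$, and $F_0\le0$ on the face $t_1=1$. By \eqref{Fk}, $F_k>0$ on the face $z_k=\bar z_k/2$, and $F_k<0$ on the face $z_k=2\bar z_k$. The Poincar\'e-Miranda theorem gives a common zero of $F_0,\dots,F_{n-1}$. At this zero, $t_1,\dots,t_n$ are the step sizes of a constant $m$-run, and $z_k=\bar z_k+O(1/r)$.

It remains to evaluate the errors. By \eqref{conc}, $\|\e_1\|^2=\sum_jp_{1,j}^2/(t_1\lambda_j)^2=1+O(1/r)$. For $j\ge2$,
\[
|\e_{n+1}^{(j)}|=\sigma_j\Big(1-\frac1{t_j\lambda_j}\Big)\prod_{k=j+1}^n\big(1-r^{2(j-k)+1}\big)\ge\Big(1-\frac3r\Big)\sigma_j .
\]
Since $\sigma_j^2=z_1\cdots z_{j-1}$ and $\|\sss_n\|\ge\sigma_n$, both estimates follow.
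\end{proof}

\begin{theorem}\label{thmL}
\textup{(i)} If $0\le m<\frac12$, then $\Gamma(m)=C_m$.

\textup{(ii)} $\Gamma(\frac12,\kappa)=\Theta(\log\kappa/\log\log\kappa)$ as $\kappa\to\infty$. In a fixed dimension $n\ge2$, with no restriction on $\kappa(A)$, the supremum of $\|\e_k\|^2/\|\e_1\|^2$ over constant $\frac12$-runs lies in $[n-1,n]$.

\textup{(iii)} If $\frac12<m\le1$, there is $p=p(m)>0$ such that $\Gamma(m,\kappa)\ge\kappa^p$ for all large $\kappa$. The same lower bound holds for the corresponding supremum of $\|\sss_k\|^2/\|\e_1\|^2$.
\end{theorem}
\begin{proof}
The upper bounds are in Theorem \ref{thmU}.

(i) The index $k=1$ gives $\Gamma(m)\ge1$. For $m>0$, apply Lemma \ref{lemC} with $\beta=(1-\gamma)/2$. Letting $r\to\infty$ and then $n\to\infty$, we get
\[
\Gamma(m)\ge\frac{(1+\gamma)^2}{4(1-\gamma)}=\frac1{4(1-m)(1-2m)} .
\]

(ii) Here $\gamma=1$ and $B=1-\beta^2$. For fixed $n$, let $r\to\infty$ and then $\beta\to0$ to obtain $n-1$. Next take $\beta=\frac12$ and $r=C'n$, where $C'=\max\{2C,r_0\}$. Then $(1-C/r)^n\ge\frac12$, so the ratio is at least $\frac38(n-1)$. The condition number is $(C'n)^{2n-2}$. It is at most $\kappa$ if $n=\lfloor\log\kappa/(3\log\log\kappa)\rfloor$ and $\kappa$ is large.

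(iii) For $m<1$, take $\beta=\frac12$ and fix $r\ge\max\{2C,r_0\}$ so large that $\theta=\gamma-C/r>1$. With $n-1=\lfloor\log\kappa/(2\log r)\rfloor$, both ratios in Lemma \ref{lemC} are at least a constant times $\kappa^{\log\theta/(2\log r)}$.

For $m=1$, take $A=\operatorname{diag}(1,\kappa)$ and $\e_1=(1,\kappa^{-3/2})^{\T}$. Then $t_1=t_2=(1+1/\kappa)/2$, and
\begin{equation}\label{bb1}
|\e_3^{(2)}|=\frac{(\kappa-1)^2}{4\kappa^{3/2}},\qquad|\sss_2^{(2)}|\ge\frac{\kappa-1}{4\kappa^{1/2}} .
\end{equation}
Both quantities have order $\sqrt\kappa$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
By Theorem \ref{thmL}, a constant parameter $m\ge1/2$ admits no $R$-linear estimate for $\|\e_k\|/\|\e_1\|$ whose prefactor is independent of the problem. We now prove such an estimate for $m<1/2$.

The argument does not need a positive smallest eigenvalue. In this section, $A$ may be any bounded, self-adjoint, positive semidefinite operator on a real Hilbert space, with $L=\|A\|>0$, and $\x_*$ is the minimizer of $f$ nearest to $\x_1$. Then $\av{h}_k$ is the integral of $h$ against the spectral measure of $\e_k$. The bound $t_k\ge1/L$, the inequalities \eqref{adm}, Lemmas \ref{lemQ}--\ref{lemB} and Theorem \ref{thmU}(i) hold with unchanged proofs. Let $\Pi_\mu$ be the spectral projector of $A$ for the interval $[0,\mu)$.

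\begin{theorem}\label{thmC}
There is an absolute constant $c>0$ such that every $m$-run with $m<\frac12$ satisfies, for all $k\ge1$ and $0<\mu\le L$,
\[
\|\e_k\|^2\le41\,C_m^2\Big(\|\Pi_\mu\e_1\|^2+\exp\big(-ck\mu/L\big)\|\e_1\|^2\Big).
\]
In particular, $\x_k\to\x_*$ in norm. For problem \eqref{prob},
\[
\|\e_k\|^2\le41\,C_m^2\exp\big(-ck/\kappa(A)\big)\|\e_1\|^2 .
\]
\end{theorem}
\begin{proof}
We move up the spectrum band by band, as in \cite{Ray,DL}, and use the nonincreasing sequence $V_k$ from the proof of Theorem \ref{thmU}(i) to control the constants. Normalize $\|\e_1\|=1$, fix $\eta\in(0,1)$, and put
\[
\delta=\|\Pi_\mu\e_1\|^2+C_m\eta,\qquad \mu_j=\big(\tfrac98\big)^j\mu,\qquad T_j=\frac{8}{5\mu_j}.
\]

We first claim that
\begin{equation}\label{low}
T_j\le t_k^{SD}\quad\Longrightarrow\quad\|\e_k\|^2\le\tfrac54\|\Pi_{\mu_j}\e_k\|^2\quad\text{and}\quad T_j^2\|\g_k\|^2\le3\|\Pi_{\mu_j}\e_k\|^2 .
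\end{equation}
With $x=T_j\lambda$, the hypothesis says that $\av{x^2(1-x)}_k\ge0$. We have $x^2(1-x)\le\frac4{27}$ for all $x\ge0$, and $x^2(1-x)\le-\frac35x^2$ for $x\ge\frac85$. So the part of $\av{x^2}_k$ coming from $\lambda\ge\mu_j$ is at most $\frac14\|\Pi_{\mu_j}\e_k\|^2$. This proves \eqref{low}.

Divide the indices $1,2,\dots$ into consecutive phases $j=0,1,\dots$ of lengths
\[
n_j=1+\Big\lceil\frac{5L}{2\mu_j}\log\frac{2^{j+1}}{\eta}\Big\rceil .
\]
Call an index $k$ in phase $j$ \emph{long} if $t_k\ge T_j$. Once $\mu_j>2L$, every index is long, because $t_k\ge1/L$. Summing $n_j$ over the earlier phases shows that the first long index is at most
\[
N=C_0\,\frac L\mu\Big(1+\log\frac1\eta\Big),
\]
where $C_0$ is an absolute constant. We show that $\|\e_i\|^2\le15C_m\delta$ for all $i\ge N$.

If index $1$ is long, this follows from \eqref{low} and Theorem \ref{thmU}(i). Otherwise let $k+1\ge2$ be the first long index, and let $J$ be its phase.

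A step of phase $j$ that is not long satisfies $t\lambda<\frac95$ for $\lambda<\mu_{j+1}$. For such $\lambda$ in the spectrum, $|1-t\lambda|\le1-\lambda/(5L)$. Hence the step increases no component below $\mu_{j+1}$. At the start of phase $j$, the squared norm of the error in the band $[\mu_j,\mu_{j+1})$ is at most $C_m$. If $j<J$, the first $n_j-1$ steps of the phase reduce it to at most $C_m\eta\,2^{-j-1}$. Summing over $j<J$ gives $\|\Pi_{\mu_J}\e_k\|^2\le\delta$.

Now $T_J\le t_{k+1}\le t_k^{SD}$, while $t_k<\frac98T_J$ because index $k$ is not long. By \eqref{low}, $\|\e_k\|^2\le\frac54\delta$ and $S_k\le4\delta$. Then \eqref{RQ} gives $Q_k(T)\le\frac54C_m\delta$ for all $T$, and
\[
R_k\le2\|\e_k\|^2+(2+C_m)S_k\le15C_m\delta .
\]
Thus $\|\e_i\|^2\le V_i\le V_k\le15C_m\delta$ for all $i\ge k$, as required.

Given any index $i$, set $c=1/C_0$ and $\eta=\exp(1-ci\mu/L)$. If $\eta<1$, then $N=i$, and the bound just proved gives the estimate at index $i$, since $15\exp(1)<41$. If $\eta\ge1$, the estimate follows from Theorem \ref{thmU}(i).

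Since $\e_1$ is orthogonal to the kernel of $A$, we have $\|\Pi_\mu\e_1\|\to0$ as $\mu\to0$. This gives convergence in norm. For \eqref{prob}, take $\mu=\ell$.
\end{proof}

\section{Selecting $m_k$}\label{sec:mk}
Xu \cite{Xu} proposes the adaptive parameter
\begin{equation}\label{adapt}
m_k=\frac{\zeta_k^q}{\alpha_k^{BB1}+\zeta_k^q},\qquad\zeta_k=\frac{\cos^4\theta_k}{\cos^2\theta_{k-1}} .
\end{equation}
Here $q\ge1$ is an integer, $\theta_k$ is the angle between $\sss_{k-1}$ and $\yy_{k-1}$, and $\alpha_k^{BB1}=1/t_{k-1}^{SD}$. Suppose that \eqref{adapt} is used from $k=2$ on, with any initial value $\cos^2\theta_1\in(0,1]$.

This rule has no uniform overshoot bound. In the example \eqref{bb1}, replace $A$ by $\sigma A$ and keep $\x_1$. The point $\x_2$ and the angle $\theta_2$ do not change, while $\alpha_2^{BB1}$ is multiplied by $\sigma$. Hence $m_2\to1$ as $\sigma\to0$, and $\x_3$ tends to the BB1 iterate. So $\|\e_3\|^2/\|\e_1\|^2$ can have order $\kappa$, for every $q$.

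Replacing $m_k$ by $\min\{m_k,m\}$ with $m<1/2$ removes this effect, because the result is an $m$-run. For example, the cap $m=0.4$ guarantees $\|\e_k\|\le1.45\|\e_1\|$ on every problem \eqref{prob}, together with the estimate of Theorem \ref{thmC}. We make no claim about the effect of such a cap on typical iteration counts.

\section{Concluding remarks}
For a constant parameter and an exact first step, the $R$-linear convergence of the PBB method has a problem-independent prefactor, in the Euclidean error, if and only if $m<1/2$. In that range the worst overshoot is the explicit constant \eqref{Cm}. The geometric mean step size lies on the boundary: its steps stay bounded by the initial error, but the error itself can grow without bound as $\kappa\to\infty$.

Three questions remain open here. We have not found the leading constant in Theorem \ref{thmL}(ii), nor the best exponent in Theorem \ref{thmL}(iii). Also, our examples for $m\ge1/2$ are families of finite-dimensional problems. They do not decide whether a single run with a constant parameter $m\in[1/2,1)$ can diverge on a Hilbert space.

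\begin{thebibliography}{99}
\bibitem{AK} B. Azmi and K. Kunisch. Analysis and performance of the Barzilai-Borwein step-size rules for optimization problems in Hilbert spaces. arXiv:1806.10974, 2018.
\bibitem{BB} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.
\bibitem{DAY} Y.-H. Dai, M. Al-Baali and X. Yang. A positive Barzilai-Borwein-like stepsize and an extension for symmetric linear systems. In \emph{Numerical Analysis and Optimization}, pages 59--75. Springer, 2015.
\bibitem{DHL} Y.-H. Dai, Y. Huang and X.-W. Liu. A family of spectral gradient methods for optimization. \emph{Comput. Optim. Appl.}, 74:43--65, 2019.
\bibitem{DL} Y.-H. Dai and L.-Z. Liao. $R$-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.}, 22:1--10, 2002.
\bibitem{Kul} W. Kulpa. The Poincar\'e-Miranda theorem. \emph{Amer. Math. Monthly}, 104:545--550, 1997.
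\bibitem{LJH} D. Li, X. Jiang and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.
\bibitem{LS} D. Li and R. Sun. On a faster $R$-linear convergence rate of the Barzilai-Borwein method. arXiv:2101.00205, 2021.
\bibitem{MM} Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. In \emph{Proceedings of the 37th International Conference on Machine Learning}, 2020.
\bibitem{Ray} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.}, 13:321--326, 1993.
\bibitem{Xu} X. Xu. A parameterized Barzilai-Borwein method via interpolated least squares. arXiv:2411.03899, 2024.
\bibitem{YY1} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb{R}^d$ and Hilbert spaces. arXiv:2608.07839, 2026.
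\bibitem{YY2} S. Yang and Y.-X. Yuan. Lyapunov functions and $R$-linear convergence for quadratic Barzilai-Borwein dynamics. arXiv:2609.12084, 2026.
\end{thebibliography}

\end{document}
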